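# Matching Centralized Gradient Descent under a Global Contraction: A Sharp Communication Threshold over Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Scoy and Lessard showed that a number of communication rounds per gradient evaluation independent of the dimension recovers the rate of centralized gradient descent, provided every local gradient step is a one-point contraction with that rate. We determine what happens when the global step contracts by a factor $\rho$ and the local steps only have a one-point Lipschitz constant $\gamma>\rho$. We take the worst case over directed time-varying networks of any size with spectral gap $\sigma$, assume no Lipschitz bound on the gradients, and let the dimension $d$ grow with a horizon of $d^{o(1)}$ iterations. The centralized rate then has a sharp threshold at $\log d/(2\log(1/\sigma))$ rounds per gradient. With $o(\log d)$ rounds, no algorithm improves on the rate $\min\{\gamma,1\}$. The lower bound covers randomized algorithms with arbitrary messages. A matching algorithm uses a shared random seed, with local computation not counted. For $\gamma>1$, deterministic algorithms stall for $\Omega(d)$ iterations on sufficiently large networks, whatever the number of rounds.

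## 1. Introduction

A network of $n$ agents seeks to solve

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Agent $i$ can evaluate $\nabla f_i$ and exchange messages with its current neighbors. We measure time in *iterations*, each consisting of one local gradient evaluation and $m$ rounds of communication.

Van Scoy and Lessard (2019) solve (1) over time-varying networks without assuming convexity or smoothness. They require only that each local gradient step contract toward the optimizer by a factor $\gamma<1$. Their algorithm converges with rate $\gamma$, using a value of $m$ that depends only on $\gamma$ and the spectral gap $\sigma$.

Centralized gradient descent needs only the *global* step to contract, and its factor $\rho$ can be much smaller than $\gamma$. The target localization experiment of that paper is an example. There the algorithm is tuned to the global factor, and no local step is a contraction (Section 4). We ask whether their theorem can be improved to give the global rate $\rho$, and how much communication this takes.

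**Main contributions.** Let $d\to\infty$, with a horizon that tends to infinity but is $d^{o(1)}$, and suppose $\sigma^m=d^{-c+o(1)}$. In the worst case over directed time-varying networks of any size, we show the following.

1. With $m=o(\log d)$, no algorithm has a rate below $\min\{\gamma,1\}$. The rate of Van Scoy and Lessard is therefore optimal in this regime, however fast the centralized method is.
2. If $c>0$ and $1/(2c)$ is not an integer, the optimal rate is $\min\{\gamma,\rho^{1/\lceil 1/(2c)\rceil}\}$. The upper bound uses shared randomness.
3. If $\gamma>1$, a deterministic algorithm keeps a constant error for $\Omega(d)$ iterations on large enough networks, for every $m$.

The first steps of the resulting staircase are shown below.

| exponent | $\frac16<c<\frac14$ | $\frac14<c<\frac12$ | $c>\frac12$ |
|---|---|---|---|
| optimal rate | $\min\{\gamma,\rho^{1/3}\}$ | $\min\{\gamma,\rho^{1/2}\}$ | $\rho$ |

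Without Lipschitz gradients, the global contraction says nothing about gradients evaluated at nearby but different points. The agents must agree on a point, and the dimension enters through the cost of this agreement.

The closest lower bounds are those of Kovalev et al. (2026) for fixed networks and Yarmoshik and Klimenko (2026) for time-varying ones. For smooth strongly convex problems and linear-span algorithms, they show that communication must grow with the logarithm of the ratio between the local and global smoothness constants. This logarithm appears in the upper bound of Ye et al. (2023). Their hard instances place the objective on a few distant agents, and their bounds hold up to constant factors. Our function class is different: its local and global constants can be arbitrarily close, and the cost depends on $d$. We also cover randomized algorithms and obtain the exact leading constant. Hong et al. (2020) show that many specific decentralized methods diverge without Lipschitz local gradients. For a single agent, Guille-Escuret et al. (2022) prove that gradient descent is optimal among deterministic methods under related one-point conditions.

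Section 2 states the model and Section 3 the results. Section 4 returns to target localization, and Section 5 concludes. The theorems are proved in Appendices A–C.

**Notation.** The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. An overbar denotes an average over agents. For $\mathbf x=(x_1,\dots,x_n)$, we write $\|\mathbf x\|_{\rm rms}^2:=\frac1n\sum_i\|x_i\|^2$ and $\operatorname{dis}(\mathbf x):=(x_i-\bar x)_i$. The error after $K$ iterations is $\operatorname{err}^K:=\|(x_i^K-x^\star)_i\|_{\rm rms}$.

## 2. Problem setup

### 2.1 Objective function

For a stepsize $\alpha>0$, define the gradient steps $G_i(x):=x-\alpha\nabla f_i(x)$ and $G(x):=x-\alpha\nabla f(x)$. After rescaling the functions, we may take $\alpha=1$.

**Assumption 1.** Each $f_i$ is continuously differentiable. There are a point $x^\star$, a *global factor* $\rho\in(0,1)$, and a *local factor* $\gamma\ge\rho$ such that, for all $x$ and $i$,

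$$\|G(x)-x^\star\|\le\rho\,\|x-x^\star\|,\tag{2}$$

$$\|G_i(x)-G_i(x^\star)\|\le\gamma\,\|x-x^\star\|.\tag{3}$$

The problem is normalized so that $\|G_i(x^\star)\|\le1$ for all $i$.

By (2), $x^\star$ is the unique minimizer of $f$. It is the average of the $G_i(x^\star)$, so $\|x^\star\|\le1$. Centralized gradient descent started at the origin has error at most $\rho^K$. The assumption of Van Scoy and Lessard is (3) with $\gamma<1$.

### 2.2 Communication network

In a round with gossip matrix $W$, agent $i$ hears from agent $i'$ if and only if $W_{ii'}\ne0$.

**Assumption 2.** There is a $\sigma\in(0,1)$ such that the gossip matrix of every round satisfies $W\mathbf 1=\mathbf 1$, $\mathbf 1^{\mathsf T}W=\mathbf 1^{\mathsf T}$, and $\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|\le\sigma$.

Following Van Scoy and Lessard, we call this norm the *spectral gap*, so a small gap means a well-connected network.

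### 2.3 Decentralized algorithms

In iteration $k=1,\dots,K$, agent $i$ evaluates $\nabla f_i$ at a point $v_i^k$ of its choice, and then $m$ rounds of communication take place. At the end, it outputs $x_i^K$. Messages and local computations are unrestricted. Agents may know all parameters, their own identities, and the entire sequence of gossip matrices. Unless the algorithm is called deterministic, they also share a random seed.

Communication before the first evaluation carries no information about the functions. Hence the model includes algorithms that communicate first, such as that of Van Scoy and Lessard. If $\gamma<1$ and

$$\sigma^m\le\tfrac12\bigl(\sqrt{1+\gamma}-\sqrt{1-\gamma}\bigr),\tag{4}$$

the Lyapunov inequality in their Appendix A gives $\operatorname{err}^K\le C_\gamma\gamma^K$ from a zero initialization, with $C_\gamma$ depending only on $\gamma$.

## 3. Main Results

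We begin with an algorithm that exploits the global factor. It groups the iterations into epochs of length $t$ and evaluates one gradient per epoch.

> **Algorithm**
>
> **Parameters:** horizon $K$, epoch length $t$, and radii $R_j:=\rho^j(1+1/K)^j$.
>
> **Shared randomness:** for each epoch $j$, an independent unit-intensity Poisson process on $\mathbb R^d\times[0,\infty)$, read as points of $\mathbb R^d$ with arrival times. Let $\operatorname{round}_j(x)$ be the earliest point within distance $R_j/(2K)$ of $x$.
>
> **Initialization:** $x_i^{(0)}=u_i^{(-1)}=0$.
>
> **for** epoch $j=0,\dots,\lfloor K/t\rfloor-1$, each agent $i$ performs:
>
> 1. $v_i^{(j)}=\operatorname{round}_j(x_i^{(j)})$ (rounding)
> 2. $u_i^{(j)}=G_i(v_i^{(j)})$ (gradient evaluation)
> 3. $x_i^{(j+1)}=x_i^{(j)}+u_i^{(j)}-u_i^{(j-1)}$ (state update)
> 4. $tm$ times in succession, $x_i^{(j+1)}\leftarrow\sum_{i'}W_{ii'}x_{i'}^{(j+1)}$ (communication)
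>
> **return** $x_i^K:=x_i^{(\lfloor K/t\rfloor)}$.

The state update is the usual tracking recursion (Nedić et al., 2017), and the rounding is the ball partition of Charikar et al. (1998). Once the estimates are within a relative distance of about $d^{-1/2}$, most agents round to exactly the same point, where (2) applies.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold, and let $L:=\max\{\gamma,1\}$. With probability at least $1-2800\,L^3\rho^{-4}K^4\sqrt d\,\sigma^{tm}$, the algorithm satisfies*

$$\operatorname{err}^K\le6\,\rho^{\lfloor K/t\rfloor}.$$

The rounding step is not computationally efficient. A randomly shifted cubic grid can be used in its place, at linear cost, and gives the same bound with $d$ replacing $\sqrt d$.

Our main result shows that the factor $\sqrt d$ in Theorem 1 is necessary.

**Theorem 2 (Main result).** *Fix $\sigma,\rho\in(0,1)$, $\gamma\ge\rho$, and $\varepsilon>0$. There is a constant $C=C(\sigma,\rho,\varepsilon)$ with the following property. Let $m\ge1$ and $1\le t\le K$ be integers, and suppose*

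$$d\ge C\,K^{10}\,\sigma^{-(2+\varepsilon)(t-1)m}.\tag{5}$$

*Then there is a directed time-varying network with nonnegative weights satisfying Assumption 2, on which every algorithm has the following hard instance. The local functions are $C^\infty$ and satisfy Assumption 1, and with probability at least $0.9$,*

$$\|x_i^K-x^\star\|\ge\frac{\rho\sqrt{1-\rho^2}}{10}\,\min\{\gamma,\rho^{1/t}\}^K\qquad\text{for all } i.$$

To compare the two theorems, let $\mathcal E$ be the infimum of the bounds on $\operatorname{err}^K$ that some algorithm guarantees with probability at least $1/2$, for all $n$ and all problems satisfying Assumptions 1 and 2.

**Corollary (Optimal rate).** *Fix $\sigma,\rho,\gamma$ and let $d\to\infty$. Suppose $K\to\infty$, $K=d^{o(1)}$, and $m\log(1/\sigma)/\log d\to c<\infty$.*

*(a) If $c>0$ and $1/(2c)$ is not an integer, then $\mathcal E^{1/K}\to\min\{\gamma,\rho^{1/\lceil1/(2c)\rceil}\}$.*

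*(b) If $c=0$, then $\liminf\mathcal E^{1/K}\ge\min\{\gamma,1\}$. This value is the limit if $\gamma\ge1$ or if (4) holds.*

*Proof.* For (a), take $t=\lceil1/(2c)\rceil$, so that $(t-1)c<\frac12<tc$. For small $\varepsilon$ and large $d$, condition (5) holds. The failure probability in Theorem 1 tends to zero. If $\gamma<1$, then (4) also holds eventually, and we use the better of the two algorithms.

For (b), condition (5) holds eventually for each fixed $t$, and we then let $t\to\infty$. The rate $\gamma$ is attained under (4), and the rate $1$ by returning the origin. ∎

Thus, for every $\gamma>\rho$, the centralized rate is attainable when $c>\frac12$ and unattainable when $c<\frac12$. Our last result shows that the randomization in Theorem 1 cannot be removed.

**Theorem 3 (Deterministic algorithms).** *Fix $\sigma,\rho\in(0,1)$ and $\gamma>1$. There is a $\delta=\delta(\rho,\gamma)>0$ with the following property. For every $m$ and every $K$ with $K+1\le\delta^2d$, there is a fixed undirected network satisfying Assumption 2 on which every deterministic algorithm has a hard instance. The local functions are $C^\infty$ and satisfy Assumption 1, and at least $90\%$ of the agents have $\|x_i^K-x^\star\|\ge\rho/25$.*

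The number of agents in Theorem 3 grows with $m$ and $K$.

## 4. Application: Target Localization

In the example of Van Scoy and Lessard, an agent at $p_i\in\mathbb R^2$ knows its distance $r_i$ to a target $x^\star$ and holds

$$f_i(x)=\tfrac12\bigl(\|x-p_i\|-r_i\bigr)^2.$$

The gradient of $f_i$ vanishes on a circle through the target. For $x$ on this circle, $G_i(x)-G_i(x^\star)=x-x^\star$. Hence (3) requires $\gamma\ge1$ on every neighborhood of the target, whatever the stepsize.

With their stepsize $\alpha=2$, the Jacobian of $G_i$ at the target is the reflection $I-2e_ie_i^{\mathsf T}$, where $e_i$ is the unit vector from $p_i$ toward $x^\star$. The average of these reflections is a strict contraction unless all the $e_i$ are parallel. Near the target, (2) and (3) therefore hold with $\rho<1$ and with $\gamma$ slightly above one.

Their experiment selects $m$ from $\sigma$ and the global factor $\rho\approx0.75$, and observes the centralized rate. Theorem 2 shows that no rule depending only on $(\sigma,\rho,\gamma)$ can guarantee this in all dimensions. Theorem 3 shows that, for a deterministic method, letting $m$ depend on $d$ as well does not help. Neither result conflicts with the experiment, whose functions are planar and have bounded curvature near the target. Our hard functions have no such uniform curvature bound.

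## 5. Conclusion

Replacing local contraction by global contraction makes the communication per gradient depend on the dimension. Over worst-case directed time-varying networks and horizons $d^{o(1)}$, the centralized rate appears at $\sigma^m=d^{-1/2}$, and the local rate cannot be improved with $o(\log d)$ rounds. We have not determined the threshold for undirected networks, or the behavior exactly at the jumps of the staircase.

## References

- V. L. Alev and L. C. Lau (2020). Improved analysis of higher order random walks and applications. arXiv:2001.02827.
- M. Bun, J. Ullman, and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
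- P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran (2023). List and certificate complexities in replicable learning. *NeurIPS*.
- C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas (2022). Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342.
- P. Harsha and R. Saptharishi (2019). A note on the elementary HDX construction of Kaufman–Oppenheim. arXiv:1912.11225.
- M. Hong, S. Zeng, J. Zhang, and H. Sun (2020). On the divergence of decentralized non-convex optimization. arXiv:2006.11662.
- S. Hoory, N. Linial, and A. Wigderson (2006). Expander graphs and their applications. *Bull. AMS* 43.
- T. Kaufman and I. Oppenheim (2018). Construction of new local spectral high dimensional expanders. *STOC*.
- D. Kovalev, A. Kupavskii, A. Rogozin, and D. Yarmoshik (2026). On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk* 81(3).
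- A. Nedić, A. Olshevsky, and W. Shi (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.* 27.
- B. Van Scoy and L. Lessard (2019). A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations. arXiv:1905.11982.
- B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- D. Yarmoshik and M. Klimenko (2026). A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.
- H. Ye, L. Luo, Z. Zhou, and T. Zhang (2023). Multi-consensus decentralized accelerated gradient descent. *JMLR* 24.

## Appendix A. Proof of Theorem 1

Set $\tau:=\sigma^{tm}$, $\eta:=1/(2K)$, $\delta:=7L\tau/\rho^2$, and $b_i:=G_i(x^\star)$. We may assume the stated probability is positive, which gives $\delta\le1$.

**Rounding.** Let $B$ and $B'$ be balls of radius $s$ centered at $x$ and $x'$. The earliest Poisson point in $B\cup B'$ is uniform on this union. If it lies in $B\cap B'$, then $x$ and $x'$ both round to it.

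Every line parallel to $x-x'$ meets $B\setminus B'$ in length at most $\|x-x'\|$. With $V_d$ the volume of the unit ball, the two roundings therefore differ with probability at most

$$\frac{2V_{d-1}s^{d-1}\|x-x'\|}{V_d\,s^d}\le\frac{2\sqrt d\,\|x-x'\|}{s}.\tag{6}$$

For a randomly shifted grid of side $2s/\sqrt d$, a union bound over coordinates gives (6) with $d$ in place of $\sqrt d$.

**Invariant.** We show that, outside a failure event,

$$\|\bar x^{(j)}-x^\star\|\le R_j,\qquad\|\operatorname{dis}(\mathbf x^{(j)})\|_{\rm rms}\le\delta R_j,\qquad\|\mathbf u^{(j-1)}-\mathbf b\|_{\rm rms}\le3LR_j/\rho.\tag{7}$$

This holds for $j=0$. Suppose it holds for $j$. The query points are within rms distance $(1+\delta+\eta)R_j\le3R_j$ of $x^\star$. By (3), $\|\mathbf u^{(j)}-\mathbf b\|_{\rm rms}\le3LR_j$. Since $R_{j+1}\ge\rho R_j$, this gives the third inequality for $j+1$.

**Disagreement direction.** By Assumption 2,

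$$\|\operatorname{dis}(\mathbf x^{(j+1)})\|_{\rm rms}\le\tau\,(\delta+3L+3L/\rho)R_j\le7L\tau R_j/\rho\le\delta R_{j+1}.$$

**Average direction.** Gossip preserves averages, so $\bar x^{(j+1)}=\bar u^{(j)}$ by induction. Let $\hat v:=\operatorname{round}_j(\bar x^{(j)})$, so that $\|\hat v-x^\star\|\le(1+\eta)R_j$. Let $\pi$ be the fraction of agents with $v_i^{(j)}\ne\hat v$.

By (3), the rms value of $G_i(v_i^{(j)})-G_i(\hat v)$ is at most $5LR_j$. Applying (2) at $\hat v$ and the Cauchy–Schwarz inequality gives

$$\|\bar x^{(j+1)}-x^\star\|\le\rho(1+\eta)R_j+5L\sqrt\pi\,R_j.$$

This is at most $R_{j+1}$ if $\pi\le(\rho/(10LK))^2$. By (6) and (7), the expectation of $\pi$ given the past is at most $4K\sqrt d\,\delta$. By Markov's inequality, the epoch fails with probability at most $2800L^3\rho^{-4}K^3\sqrt d\,\tau$.

**Bound.** There are at most $K$ epochs. If none fails, then (7) gives $\operatorname{err}^K\le2R_{\lfloor K/t\rfloor}\le6\rho^{\lfloor K/t\rfloor}$. ∎

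## Appendix B. Proof of Theorem 2

The optimizer consists of random blocks that are discovered one at a time, as in Woodworth and Srebro (2016) and Carmon et al. (2020). Each agent sees only a noisy copy of each block. Its function tests whether a query is correlated with the noise that has reached that agent, an idea drawn from fingerprinting arguments (Bun et al., 2014). The sharp constant comes from a network in which every agent collects these copies slowly.

### B.1 A network that spreads information slowly

**Lemma.** *For $\sigma\in(0,1)$ and $\varepsilon>0$, there is a constant $C$ with the following property. For all integers $T\ge0$ and all $Q\ge2$, there are an agent set $\mathcal I$ with $\log|\mathcal I|\le C(T+1)(T+\log Q)$, nonnegative gossip matrices $W^1,\dots,W^T$ satisfying Assumption 2, and sets of labels $A^0(i)\subseteq\dots\subseteq A^T(i)$ for $i\in\mathcal I$, such that:*

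*(a) $|A^0(i)|=1$ and $|A^T(i)|\le C\sigma^{-(2+\varepsilon)T}$;*

*(b) $W^s_{ii'}\ne0$ implies $A^{s-1}(i')\subseteq A^s(i)$;*

*(c) each label belongs to $A^T(i)$ for at most a fraction $1/Q$ of the agents.*

We use two published results. A pure simplicial complex, weighted uniformly on its top faces, is a *$\lambda$-local spectral expander* if the graph of every link has second eigenvalue at most $\lambda$.

- **Existence** (Kaufman and Oppenheim, 2018; see Harsha and Saptharishi, 2019, Section 4 and Theorem 5.7). For every $q\ge3$ and $\lambda>0$, there is a family of $\lambda$-local spectral expanders with $q$ vertices per top face, in which each vertex lies in at most $\Delta=\Delta(q,\lambda)$ top faces. The top faces are indexed by $\mathrm{SL}_q(\mathbb F_p[u]/(u^s))$, with $p$ fixed and $s$ growing. Consecutive sizes have bounded ratio, so the number of top faces can be chosen between $E$ and $C(q,\lambda)E$ for any $E\ge1$.
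- **Mixing** (Alev and Lau, 2020, Corollary 1.12). Take a uniformly random ordered top face of a $\lambda$-local spectral expander. For $1\le a<b<q$, let $S_a$ and $S_b$ be the sets of its first $a$ and first $b$ vertices. Every mean-zero function $F$ of $S_a$ satisfies
$$\mathbb E\bigl[\mathbb E[F\mid S_b]^2\bigr]\le(1+\lambda)^{b-a}\,\tfrac ab\,\mathbb E[F^2].$$

**Parameters.** Let $\nu_0:=1$ and $\nu_s:=\lfloor\nu_{s-1}/\sigma^2\rfloor+1$. Then $\nu_{s-1}/\nu_s<\sigma^2$ and $\nu_s\le\sigma^{-2s}/(1-\sigma^2)$. Fix $J$ so large that $q:=\nu_J+1$ satisfies $2q\le\sigma^{-(2+\varepsilon)J}$. Fix $\lambda>0$ so small that $(1+\lambda)^q\nu_{s-1}/\nu_s\le\sigma^2$ for $1\le s\le J$.

We build $P:=\lfloor T/J\rfloor+1$ phases of $J$ rounds each and keep the first $T$ rounds. Phase $h$ uses a complex with $E_h$ top faces, where

$$E_1\ge\Delta Q(3q)^P,\qquad E_{h+1}\ge\Delta\,q!\,E_h.$$

We choose each $E_h$ within a constant factor of its lower bound.

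**Agents.** Let $\mathcal I:=\{1,\dots,\prod_hq!E_h\}$, which has the required size. For each phase $h$, split $\mathcal I$ into $q!E_h$ equal intervals. Assign them to the ordered top faces so that faces with the same first vertex are consecutive.

The agents whose face begins with a vertex $u$ form an interval, which we call the *cell* of $u$. It contains at most a fraction $\Delta/E_h$ of the agents. A cell of phase $h+1$ is therefore no longer than an interval of phase $h$, and it meets at most two such intervals.

**Gossip matrices.** Within a phase, let $X_s(i)$ be the set of the first $\nu_s$ vertices of the face of agent $i$. Let $\Pi_s$ be the orthogonal projection that averages over agents with the same $X_s$. Round $s$ of the phase uses $W:=\Pi_s\Pi_{s-1}$.

This matrix is nonnegative and doubly stochastic. Its spectral gap is at most $\sigma$ by the mixing bound. Its diagonal is positive, and $W_{ii'}\ne0$ implies $X_{s-1}(i')\subseteq X_s(i)$.

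**Labels.** The labels are the vertices of the first complex. Set $B_1(u):=\{u\}$, and let $A^0(i)$ consist of the first vertex of agent $i$ in phase 1. After round $s\ge1$ of phase $h$, agent $i$ holds the label set

$$\bigcup_{u\in X_s(i)}B_h(u).$$

For a vertex $u$ of phase $h+1$, define $B_{h+1}(u)$ as the union of the sets held at the end of phase $h$ by the agents in the cell of $u$. Property (b) follows from these definitions. The sets are nested because the diagonals are positive.

The set held at the end of phase $h$ is constant on each interval of that phase. Hence $\max_u|B_{h+1}(u)|\le2q\max_u|B_h(u)|$. All label sets thus have size at most $(2q)^P\le2q\,\sigma^{-(2+\varepsilon)T}$, which proves (a).

For (c), fix a label. Let $\pi_h$ be the fraction of agents whose first vertex $u$ in phase $h$ has this label in $B_h(u)$. Then $\pi_1\le\Delta/E_1$. All positions of a random ordered face have the same distribution. The agents holding the label at the end of phase $h$ therefore form a union of intervals of total fraction at most $q\pi_h$. The cells of phase $h+1$ that meet this union cover a fraction at most $3q\pi_h$. The final fraction is at most $(3q)^P\pi_1\le1/Q$. ∎

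### B.2 The hard instance

Constants in $O(\cdot)$ below depend only on $(\sigma,\rho,\varepsilon)$.

**Parameters.** Let $r_\star:=\min\{\gamma,\rho^{1/t}\}\in[\rho,1)$. If $t\ge2$ and $\gamma^{t-1}<\rho$, decreasing $t$ by one preserves both $r_\star$ and (5). We may therefore assume $r_\star^{t-1}\ge\rho$. Set

$$T:=(t-1)m,\qquad r:=\Bigl(1-\frac1{2K}\Bigr)r_\star,\qquad\eta:=\frac{\rho}{100K},\qquad D:=\bigl\lceil C_0K^9\sigma^{-(2+\varepsilon)T}\bigr\rceil,$$

where $C_0$ is a large constant. Apply the Lemma with $\varepsilon/2$. Let $N=O(\sigma^{-(2+\varepsilon/2)T})$ be the bound in (a), and take $Q:=ND^2$. Finally, set

$$Z:=\sqrt{2N}/\eta,\qquad\omega:=\eta^2/(80Z).$$

**Network.** The agent set is $\mathcal I^t$, with one factor for each residue modulo $t$. For every integer $j$, the factor $j\bmod t$ uses $W^1,\dots,W^T$ during iterations $j,\dots,j+t-2$, and exact averaging during iteration $j+t-1$. Iterations before the first are omitted.

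The gossip matrix is the Kronecker product of the factors. Each factor preserves both $\mathbf 1$ and $\mathbf 1^\perp$, so the product satisfies Assumption 2. Let $l_j(i)$ and $A_j(i)$ be the initial label and the final label set of agent $i$ in the factor $j\bmod t$.

We have $\log n=O(K\log^2D)$. Also, $\omega^2=\eta^6/(12800N)$, so $D\omega^2$ is at least a constant times $C_0K^3\sigma^{-\varepsilon T/2}$. Consequently, as $C_0\to\infty$, uniformly in $K$, $t$, and $m$,

$$nK^2e^{-D\omega^2/8}\to0\qquad\text{and}\qquad\frac{KZ^2}{D\eta^3}\to0.\tag{8}$$

**Random blocks.** We use blocks $x_{[j]}\in\mathbb R^D$ indexed by $j=2-t,\dots,K+t$. There are at most $3K$ of them, so they fit in $\mathbb R^d$ by (5) with $C=6C_0$. Any remaining coordinates appear only in the term $\frac12\|x\|^2$ below. Block $j$ has scale

$$a_j:=\tfrac12\sqrt{1-r^2}\;r^{\,j+t-2}.$$

Draw independent vectors $g_j$ and $\xi_{jl}$ from $\mathcal N(0,I/D)$, where $l$ ranges over the labels. Define

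$$y_{ij}:=g_j+\eta\,\xi_{j,l_j(i)},\qquad z_{ij}:=g_j-\frac1\eta\sum_{l\in A_j(i)}\xi_{jl}.$$

The covariance of $z_{ij}$ is a multiple of the identity and is at most $Z^2I/D$. For $l\in A_j(i)$, the cross-covariance of $z_{ij}$ and $g_j+\eta\xi_{jl}$ is $I/D-I/D=0$. Since all these vectors are jointly Gaussian,

$$z_{ij}\ \text{ is independent of }\ (g_j+\eta\xi_{jl})_{l\in A_j(i)}.\tag{9}$$

**Local functions.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\psi'|\le2$. Let $\phi(s):=\int_0^s\psi$. Then $|\phi|\le2$, $0\le\phi'\le1$, and $\phi(s)=s$ on $[-1,1]$. Define

$$R_j(x):=\sqrt{a_j^2+\|x_{[j]}\|^2},\qquad p_j(x):=x_{[j]}/R_j(x).$$

We have $\|p_j\|\le1$ and $\nabla R_j=p_j$. The Jacobian of $p_j$ is $(I-p_jp_j^{\mathsf T})/R_j$. For $j\ge2$, let

$$h_{ij}:=\omega R_j\,\phi\Bigl(\frac{\langle p_j,y_{ij}\rangle}{\omega}\Bigr),\qquad\psi^y_{ij}:=\psi\Bigl(\frac{\langle p_{j-1},y_{i,j-1}\rangle}{\eta}\Bigr),\qquad\psi^z_{ij}:=\psi\Bigl(\frac{\langle p_{j-t},z_{i,j-t}\rangle}{\eta}\Bigr),$$

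and $H_{ij}:=a_jh_{ij}\psi^y_{ij}\psi^z_{ij}$. For $j\le1$, let $H_{ij}:=0$. The local functions are

$$f_i(x):=\tfrac12\|x\|^2-\sum_j\bigl(a_j\langle x_{[j]},y_{ij}\rangle-H_{ij}(x)\bigr).\tag{10}$$

Thus $G_i=b_i-\sum_j\nabla H_{ij}$, where $b_i$ has blocks $a_jy_{ij}$. We set $x^\star:=\bar b$.

### B.3 The instance satisfies Assumption 1

**Typical event.** Let $\mathcal T$ be the event that, for all $i$ and $j$,

$$\bigl|\|g_j\|-1\bigr|\le\eta,\qquad\|\xi_{j,l_j(i)}\|\le2,\qquad\|z_{ij}\|\le2Z,$$

and that

$$\frac1n\sum_i\langle p,z_{ij}-g_j\rangle^2\le\eta^3\qquad\text{whenever }\|p\|\le1.\tag{11}$$

By the chi-square tail bound, the norm conditions fail with total probability $O(nKe^{-D\eta^2/8})$.

For (11), let $S_i:=z_{ij}-g_j$ and $\Sigma:=\frac1n\sum_iS_iS_i^{\mathsf T}$. Then $\|\mathbb E\Sigma\|\le Z^2/D$ and $\mathbb E\|S_i\|^4\le3Z^4$. The vectors $S_i$ and $S_{i'}$ are independent unless $A_j(i)$ meets $A_j(i')$. By (c), this happens for at most a fraction $N/Q=D^{-2}$ of the pairs. Hence

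$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le3Z^4/D^2,\qquad\text{so}\qquad\mathbb E\|\Sigma\|\le3Z^2/D.$$

Markov's inequality and (8) give $\Pr(\mathcal T)\ge0.95$ for large $C_0$.

For the rest of this subsection, assume $\mathcal T$. Then $\|y_{ij}-g_j\|\le2\eta$ and $\|y_{ij}\|\le1+3\eta$. Since $\sum_ja_j^2\le\frac14$, we have $\|b_i\|\le1$.

**Missed blocks.** Say that $x$ *misses* block $j$ if $|\langle p_j(x),g_j\rangle|\le4\eta$. Let $M_j$ be the indicator of this condition, and let $\delta_j:=\|x_{[j]}-x^\star_{[j]}\|$. We claim that

$$\delta_j\ge(1-16\eta)\,a_jM_j.\tag{12}$$

It suffices to consider $M_j=1$ and $\delta_j\le a_j$. In that case $R_j\le3a_j$, so $|\langle x_{[j]},g_j\rangle|\le12\eta a_j$. Also $\langle x^\star_{[j]},g_j\rangle\ge a_j\|g_j\|(\|g_j\|-2\eta)$. Therefore

$$\delta_j/a_j\ge1-3\eta-\frac{12\eta}{1-\eta}\ge1-16\eta.$$

If $M_{j-1}=0$, then $|\langle p_{j-1},y_{i,j-1}\rangle|>2\eta$, and $H_{ij}$ vanishes near $x$. By (12), $x^\star$ misses no block. Hence $G_i(x^\star)=b_i$ and $G(x^\star)=x^\star$.

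If $M_{j-t}=0$, then $\psi^z_{ij}\ne0$ requires $|\langle p_{j-t},z_{i,j-t}-g_{j-t}\rangle|>2\eta$. By (11), this holds for at most a fraction $\eta$ of the agents. In all cases,

$$\frac1n\sum_i\psi^z_{ij}\le M_{j-t}+\eta.\tag{13}$$

**Gradient terms.** The product rule splits $\nabla H_{ij}$ into three terms.

The *main term* $a_j\psi^y_{ij}\psi^z_{ij}\nabla h_{ij}$ lies in block $j$. Since

$$\nabla h_{ij}=\omega\phi\,p_j+\phi'\,(I-p_jp_j^{\mathsf T})y_{ij},$$

its norm is at most $(1+5\eta)a_jM_{j-1}\psi^z_{ij}$.

The two *cross terms* lie in blocks $j-1$ and $j-t$. We have $|h_{ij}|\le2\omega R_j$, and both $\|\nabla\psi^y_{ij}\|$ and $\|\nabla\psi^z_{ij}\|$ are at most $4Z/(\eta a_j)$. Using $R_j\le3a_j+\delta_j$ and (12), each cross term has norm at most

$$\frac{8\omega Z}{\eta}R_jM_{j-1}=\frac\eta{10}R_jM_{j-1}\le\frac\eta{10}(4\delta_{j-1}+\delta_j).$$

Cross terms of the same kind lie in distinct blocks for distinct $j$. The sum of all cross terms therefore has norm at most $\eta\|x-x^\star\|$.

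**Contraction factors.** Since $\eta\le0.01$, we have $(1+5\eta)/(1-16\eta)\le1+25\eta$. By (12), the main term in block $j$ has norm at most $(1+25\eta)\,r\,\delta_{j-1}$. Hence

$$\|G_i(x)-G_i(x^\star)\|\le(r+26\eta)\|x-x^\star\|.$$

By (12) and (13), its average over agents has norm at most $(1+25\eta)(r^t\delta_{j-t}+\eta\delta_{j-1})$. Hence

$$\|G(x)-x^\star\|\le(r^t+28\eta)\|x-x^\star\|.$$

Finally, $r\le\gamma-\rho/(2K)$, $r^t\le\rho-\rho/(2K)$, and $28\eta\le\rho/(2K)$. This proves (2) and (3).

### B.4 No algorithm gets ahead

**Reference run.** Run the algorithm with a modified oracle. In iteration $k$, it returns the gradient of (10) with the sum restricted to $j\le k$.

The random vectors of block $j$ do not enter the answers before iteration $j$. In iterations $j,\dots,j+t-1$, they enter the answers of agent $i$ only through $y_{ij}$. This has three consequences.

1. The query $v_i^k$ is independent of the random vectors of every block $j\ge k$.
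2. The output $x_i^K$ is independent of the random vectors of every block $j>K$.
3. If $k\le j+t-1$, then $v_i^k$ is independent of $z_{ij}$.

For the third statement, apply property (b) inductively over the rounds of iterations $j,\dots,k-1$. It shows that $v_i^k$ is a function of the seed, the other blocks, and the vectors $g_j+\eta\xi_{jl}$ with $l\in A_j(i)$. The claim then follows from (9).

**Small correlations.** Consider the following inequalities, for all $i$ and $k\le K$, and all $j>k$:

$$|\langle p_j(v_i^k),y_{ij}\rangle|<\omega,\qquad|\langle p_{j-1}(v_i^k),y_{i,j-1}\rangle|<\eta,\qquad|\langle p_{j-t}(v_i^k),z_{i,j-t}\rangle|<\eta.\tag{14}$$

Consider also, for all $i$ and all $j>K$,

$$|\langle p_j(x_i^K),g_j\rangle|<\eta.\tag{15}$$

In each inner product, the first vector has norm at most one and is independent of the second. The second is a centered Gaussian with covariance at most $2I/D$, or at most $Z^2I/D$ in the case of $z_{i,j-t}$. Since $\omega\le\eta/Z$, each inequality fails with probability at most $2e^{-D\omega^2/4}$. There are $O(nK^2)$ of them. By (8), they all hold with probability at least $0.95$ for large $C_0$.

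Under (14), we have $H_{ij}(x)=a_j\langle x_{[j]},y_{ij}\rangle$ near $v_i^k$ for every $j>k$. The terms of (10) omitted by the modified oracle thus vanish near each query. By induction on $k$, the reference run coincides with the true run.

**Bound.** With probability at least $0.9$, the event $\mathcal T$ and the inequalities (14) and (15) all hold. Fix a realization of the Gaussian vectors for which this probability, over the seed alone, is still at least $0.9$. This realization lies in $\mathcal T$, so its functions satisfy Assumption 1.

By (15), every output misses blocks $K+1,\dots,K+t$. By (12),

$$\|x_i^K-x^\star\|\ge0.84\Bigl(\sum_{j=K+1}^{K+t}a_j^2\Bigr)^{1/2}=0.42\,r^{K+t-1}\sqrt{1-r^{2t}}.$$

The theorem follows from $r^K\ge r_\star^K/2$, $r^{t-1}\ge\rho/2$, and $r^t\le\rho$. ∎

## Appendix C. Proof of Theorem 3

We find an input on which the agents never agree on a point near the solution, and then move the solution without changing any oracle answer. The topological step is related to lower bounds for replicable rounding (Dixon et al., 2023). Interpolation by small bumps also appears in Guille-Escuret et al. (2022).

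**Setup.** Choose $\delta\le1/20$ so small that $\theta:=(1+\delta)/(1-\delta)$ satisfies

$$\theta\le\gamma(1-2\delta)\qquad\text{and}\qquad2\delta\theta\le\rho(1-2\delta).$$

Use a regular expander with spectral gap at most $\sigma$ and degree $\Delta=\Delta(\sigma)$. Such graphs exist for arbitrarily large $n$ (Hoory et al., 2006). We take $n>((K+1)M+1)/\delta^2$, where $M:=(\Delta+1)^{2mK}$.

Let $\mathcal B$ be the closed ball of radius $1/2$ about the origin. Take a triangulated polytope that contains $\mathcal B$ and lies in the ball of radius $3/4$. Barycentric coordinates give, for each $e\in\mathcal B$, a distribution on its vertices that has mean $e$ and depends continuously on $e$.

Draw $y_1,\dots,y_n$ independently from this distribution, and run the algorithm on the functions $\frac12\|x-y_i\|^2$. Let $\mathcal L_i$ be the set consisting of the queries and the output of agent $i$. Let $\hat\mu(x)$ be the fraction of agents with $x\in\mathcal L_i$, and let $\mu_e(x):=\mathbb E\hat\mu(x)$.

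All the functions $\mu_e$ are supported on one finite set. They depend continuously on $e$ and satisfy $\sum_x\mu_e(x)\le K+1$.

**An input without agreement.** We claim that, for some $e\in\mathcal B$, we have $\mu_e(x)\le\delta$ whenever $\|x-e\|<1/4$. Otherwise the weights

$$w_x(e):=(\mu_e(x)-\delta)_+\,\bigl(\tfrac14-\|x-e\|\bigr)_+$$

have a positive sum for every $e$. The map $F(e):=\sum_xw_x(e)\,x\big/\sum_xw_x(e)$ is then continuous and satisfies $\|F(e)-e\|\le1/4$.

For $\|z\|\le1/4$, the map $e\mapsto e-F(e)+z$ sends $\mathcal B$ into itself. Brouwer's theorem gives an $e$ with $F(e)=z$, so $F(\mathcal B)$ contains a ball. However, at most $(K+1)/\delta\le d$ weights are nonzero at any $e$. Thus $F(\mathcal B)$ lies in finitely many affine subspaces of dimension at most $d-1$, a contradiction.

Fix $e$ as in the claim. The sets $\mathcal L_i$ and $\mathcal L_{i'}$ are independent when the agents are more than $2mK$ apart. Hence

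$$\mathbb E\Bigl[\|\bar y-e\|^2+\sum_x\bigl(\hat\mu(x)-\mu_e(x)\bigr)^2\Bigr]\le\frac{1+(K+1)M}{n}<\delta^2.$$

We can therefore fix $y_1,\dots,y_n$ such that

$$\hat\mu(x)\le2\delta\qquad\text{whenever }\|x-\bar y\|\le1/5.\tag{16}$$

**Moving the optimizer.** Let $a:=\rho/20$, draw $h$ uniformly from the sphere of radius $a$, and set $x^\star:=\bar y+h$. Call agent $i$ *close* if some point of $\mathcal L_i$ is at distance less than $(1-\delta)a$ from $x^\star$.

For a fixed $x$, let $u$ be a unit vector spanning a line that contains $x-\bar y$. Then $\|x-x^\star\|^2\ge a^2-\langle h,u\rangle^2$. By Markov's inequality, $\|x-x^\star\|<(1-\delta)a$ has probability at most $1/(\delta d)$. The expected fraction of close agents is thus at most $(K+1)/(\delta d)\le\delta$. Fix $h$ so that this fraction $\beta$ is at most $\delta$, and let $g:=h/(1-\beta)$.

Around the points $v\in\bigcup_i\mathcal L_i$, choose disjoint balls of radius at most $\delta a$. Let $\chi_v$ be a smooth cutoff with values in $[0,1]$, supported in the ball around $v$ and equal to one near $v$. With $\phi$ as in Appendix B, define

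$$B_v(x):=\chi_v(x)\,\omega\|g\|\,\phi\Bigl(\frac{\langle g,x-v\rangle}{\omega\|g\|}\Bigr).$$

Then $\nabla B_v(v)=g$. For small enough $\omega>0$, we also have $\|\nabla B_v\|\le(1+\delta)\|g\|\le\theta a$ everywhere.

Close agents keep their functions. Every other agent receives

$$f_i(x):=\tfrac12\|x-y_i-g\|^2+\sum_{v\in\mathcal L_i}B_v(x).$$

For $v\in\mathcal L_i$, we still have $\nabla f_i(v)=v-y_i$. The run of the algorithm is therefore unchanged.

**Bound.** Every bump in use is supported at distance at least $(1-2\delta)a$ from $x^\star$. Hence $G_i(x^\star)$ equals $y_i$ for close agents and $y_i+g$ for the others. These vectors have norm at most one, and their average is $x^\star$. Inequality (3) follows from $\theta\le\gamma(1-2\delta)$.

Outside the bumps in use, $G(x)=x^\star$. Inside the bump around $v$, we have $\|G(x)-x^\star\|\le\hat\mu(v)\,\theta a$. There are two cases.

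- If $\|v-\bar y\|\le1/5$, then (16) bounds this by $2\delta\theta a\le\rho(1-2\delta)a\le\rho\|x-x^\star\|$.
- Otherwise $\|x-x^\star\|\ge1/5-2a\ge1/10$, while $\theta a\le\rho/10$.

So (2) holds as well. At least a fraction $1-\delta$ of the agents are not close, and each of them has error at least $(1-\delta)a\ge\rho/25$. ∎
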